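\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{hyperref}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Eso}{\mathcal{E}_{so}}
\newcommand{\Eta}{\mathcal{E}_{ta}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof That Nonlinear Prediction Functions\\
Need Exponentially Many Source Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Diversity of the source tasks guarantees that a representation which fits them
also fits a new task. Xu and Tewari showed that, with depth-1 neural networks as
prediction functions, diversity takes a number of tasks exponential in the
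representation dimension $d$. We give a simpler proof, which uses one random
direction and one input and needs no sphere packing. For general activations it
yields their theorem with twice as many tasks and twice the constant. For ReLU it
yields their conclusion, source error $0$ and target error $\epsilon^2/32$, for
any $T<2(2/\epsilon)^{(d-1)/2}$ tasks, and it works whenever their argument does.
Their printed ReLU threshold, $2^{d\log(1/\epsilon)-1}$, is larger than ours for
small $\epsilon$. We show that the printed statement is false for all sufficiently
small $\epsilon$, and that our threshold is optimal up to rescaling $\epsilon$ and
$T$ by absolute constants.
\end{abstract}

\section{Introduction}

A network trained on data-rich source tasks is routinely reused as the
representation for a target task with few samples. In the standard model of this
practice, task $t$ has mean function $f_t\circ h^*$, where the representation
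$h^*$ is common to all tasks and the prediction function $f_t$ belongs to a class
$\F$. \citet{tripuraneni2020} base their guarantees on \emph{diversity}: every
representation with small excess error on the source tasks must have small excess
error on the target task.

For linear prediction functions on $d$ features, $d$ well-chosen tasks suffice.
\citet{xu2021} showed that a single nonlinear unit raises this number to an
exponential in $d$. This lower bound is their Theorem~4 for ReLU and their
Theorem~9 for general activations.\footnote{Numbers refer to the May 2021 arXiv
version.} We take it as the main theorem of their paper. Their results on deeper
target networks and on eluder dimension follow in a few lines from the definitions
and standard generalization bounds, and we do not revisit them. We ask two
questions:
\[
\begin{array}{c}
\textit{How little is needed to prove the exponential lower bound?}\\
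\textit{For how many source tasks does its conclusion hold?}
\end{array}
\]

The only earlier proof we know is the original one. It adapts the ReLU
construction of \citet{dong2021}, which was found independently by \citet{li2022},
and it has three steps. First, it takes an exponentially large set $U$ of unit
vectors with pairwise inner products at most $1-\epsilon$. This requires a packing
estimate, which is left implicit. Second, it deletes the point of $U$ nearest to
each source task and shows, by a half-angle inequality, that the source tasks
vanish at the remaining points. Third, it spreads the learned representation over
those points and bounds the target error uniformly over all competing predictors.

We replace the first two steps by drawing a direction at random. The third step
disappears, because we let the learned representation be zero and all competing
predictors agree at the origin.

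The ingredients have precedents. A union bound over spherical caps is the
classical way to show that a polytope close to the ball has many facets
\citep[Lecture~2]{ball1997}, and estimating spherical tails by Gaussian moments is
also standard \citep{dasgupta2003}. Constant representations already appear in
Appendices E and F of \citet{xu2021}, and our use of the zero input is dual to the
use of the zero function by \citet{li2022}. The exponent $(d-1)/2$, and the
$\sqrt\epsilon$-net behind our upper bound, are familiar from the approximation of
convex bodies \citep{dudley1974,bronshteyn1975}.

\paragraph{Main contributions.}
\begin{enumerate}
\item We prove the ReLU lower bound from first principles
(Theorem~\ref{thm:relu}). The proof, including the cap estimate, is
Appendix~\ref{app:relu}.
\item From the same instance we obtain the lower bound for general activations, in
a stronger form than originally stated (Theorem~\ref{thm:general}).
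\item We prove a matching upper bound (Theorem~\ref{thm:upper}). It shows that the
printed ReLU threshold has to be corrected for small $\epsilon$. The lower bounds
do not use it.
\end{enumerate}

\section{Preliminaries}

We recall the setting and then describe the one instance that we need.

\paragraph{Problem setup.}
Let $\B$ be the closed Euclidean unit ball of $\R^d$, where $d\ge1$.
Representations take values in $\B$, and $\F$ is a class of real functions on
$\B$. A task $f^*\in\F$ produces observations $f^*(h^*(X))$ plus independent
zero-mean noise, with $X\sim P_X$. Under the square loss, the least excess error
available with a representation $h$ is
\[
e(f^*,h)=\inf_{f\in\F}\E\big(f(h(X))-f^*(h^*(X))\big)^2 .
\]
For source tasks $f_1,\dots,f_T\in\F$, $T\ge1$, and a target task $f_{ta}\in\F$,
write
\[
\Eso(h)=\frac1T\sum_{t=1}^T e(f_t,h),\qquad \Eta(h)=e(f_{ta},h).
\]

\subsection{Diversity}

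\begin{defn}[\citealp{tripuraneni2020,xu2021}]
The source tasks are $(\nu,\mu)$-diverse over $\F$ if
$\Eta(h)\le\nu\,\Eso(h)+\mu$ for every target task in $\F$ and every $h$ in the
representation class $\mathcal H$.
\end{defn}

As in \citet{xu2021}, a lower bound is handed the source tasks and may then choose
$P_X$, the true representation $h^*$, a competing representation $h'$ and the
target task.

\subsection{A one-point instance}

For $z\in\B$, the \emph{instance at $z$} has $X=z$ almost surely, $h^*(x)=x$ and
$h'(x)=0$. In each class considered below, all functions take the same value at
the origin. The infimum defining $e$ is then over a single number, and
\begin{equation}\label{eq:point}
e(f,h')=\big(f(z)-f(0)\big)^2\qquad\text{for every } f\in\F .
\end{equation}
It remains to find a point $z$ that the target task distinguishes from the origin
and the source tasks do not.

\section{Diversity of depth-1 neural networks}

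We treat ReLU first, then other activations, and finally the upper bound. For
$0<b<1$ let
\[
\F_b=\big\{f_w: w\in\B\big\},\qquad f_w(x)=[\ip{x}{w}-b]_+ .
\]
\citet{xu2021} state their theorem with $b=1-\epsilon/2$ and give the proof with
$b=1-\epsilon/4$. We cover both values.

\begin{thm}\label{thm:relu}
Let $0<\epsilon\le1$ and $1-\epsilon/2\le b\le1-\epsilon/4$. For any source tasks
$f_1,\dots,f_T\in\F_b$ with
\[
T<2\,(2/\epsilon)^{(d-1)/2},
\]
there are a distribution $P_X$, representations $h^*,h'$ and a target task in
$\F_b$ such that
\[
\Eso(h')=0\qquad\text{and}\qquad\Eta(h')=\epsilon^2/32 .
\]
\end{thm}

The proof is in Appendix~\ref{app:relu}. It draws a random unit vector $u$, takes
$f_u$ as the target, and applies \eqref{eq:point} at $z=(b+\epsilon/\sqrt{32})u$.

The threshold equals $2^d(2\epsilon)^{-(d-1)/2}$. At $\epsilon=1/2$ this is
exactly $2^d$, the bound announced by \citet{xu2021}. For $d\ge2$ and
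$\epsilon\le1/2$ it also gives their $\Omega(2^d\log(1/\epsilon))$. For
$1/2\le\epsilon\le1$ it contains their printed range
$T\le2^{d\log(1/\epsilon)-1}$, with binary or natural logarithm, because
$\epsilon^{-d}/2\le\epsilon^{-(d-1)}\le(2/\epsilon)^{(d-1)/2}$. For $\epsilon>1$
that range is empty. We return to small $\epsilon$ in Section~\ref{sec:upper}.

Dropping the packing loses nothing, for any $\epsilon$. Let
$s=\sqrt{1-\epsilon/2}$, and let $\kappa$ be the normalized measure of the cap
$\{u:\ip{u}{v}>s\}$ around a unit vector $v$. Our proof uses only $T\kappa<1$.
Distinct points $v,v'$ of the set $U$ described in the introduction satisfy
$\|v+v'\|^2\le4-2\epsilon=4s^2$, so their caps are disjoint and $|U|\kappa\le1$.
Hence our proof handles every $T<|U|$, even for an optimal packing, whereas the
original argument handles $T\le|U|/2$.

\subsection{Lower bound for general activation functions}

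Let $\sigma:\R\to\R$, let $x_1>x_2$, and put $S=\sup_{x\le x_2}|\sigma(x)|$. The
class in Theorem~9 of \citet{xu2021} is
\[
\F_\sigma=\big\{x\mapsto\sigma\big(8(x_1-x_2)\ip{x}{w}-7x_1+8x_2\big):w\in\B\big\}.
\]

\begin{thm}\label{thm:general}
Suppose that $|\sigma(x_1)|\ge MS$ for some $M>0$. For any $T<2^d$ source tasks in
$\F_\sigma$, there are $P_X$, $h^*$, $h'$ and a target task in $\F_\sigma$ such
that
\[
\Eta(h')\ge\frac{(M-1)^2}{4}\,\Eso(h').
\]
If $M>1$ and $\sigma(x_1)\ne0$, then moreover $\Eta(h')>0$.
\end{thm}

The proof is in Appendix~\ref{app:general}. The original statement assumes
$T\le2^{d\log 2-1}$ and bounds the ratio of the two errors below by $(M-1)^2/8$.
We have cleared the denominator, which may vanish. The packing argument cannot
reach that range of $T$ for large $d$. It takes $\epsilon=1/2$, and a set of unit
vectors with pairwise inner products at most $1/2$ has at most
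$2^{(0.401+o(1))d}$ elements \citep{kl1978}.

\subsection{Upper bound using a net of directions}\label{sec:upper}

The next result, proved in Appendix~\ref{app:upper}, shows that
Theorem~\ref{thm:relu} has the right dependence on $\epsilon$.

\begin{thm}\label{thm:upper}
Let $\epsilon$ and $b$ be as in Theorem~\ref{thm:relu}. There are
$T\le8\,(50/\sqrt\epsilon)^{d-1}$ source tasks in $\F_b$ such that, for all $P_X$,
$h^*$, $h'$ and every target task in $\F_b$,
\[
\Eso(h')=0\quad\Longrightarrow\quad\Eta(h')\le\epsilon^2/36 .
\]
\end{thm}

If $\epsilon\le10^{-9}$, then $50/\sqrt\epsilon\le\epsilon^{-\ln2}$, and the
number of these tasks satisfies
\[
T\le\tfrac12\,(50/\sqrt\epsilon)^d\le2^{d\ln(1/\epsilon)-1}
\le2^{d\log_2(1/\epsilon)-1}.
\]
Since $\epsilon^2/36<\epsilon^2/32$, Theorem~4 of \citet{xu2021} is false as
printed for such $\epsilon$, in every dimension and for both values of $b$. This
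is why Theorem~\ref{thm:relu} has a different threshold.

For $d\ge2$, only the size of the target error fails in the printed range. Given
any finite $T$, choose $s\in[b,1)$ close enough to $1$ that
Lemma~\ref{lem:direction} in Appendix~\ref{app:relu} applies, and let $u$ be the
vector it provides. By \eqref{eq:point}, the instance at $(b/s)u$ with target
$f_u$ has $\Eso(h')=0$ and $\Eta(h')=(b/s-b)^2>0$. On that instance the source
tasks are not $(\nu,0)$-diverse for any finite $\nu$.

\section{Discussions}

The exponential lower bound rests on two facts. A biased unit is active on an
exponentially small fraction of the sphere, and all units agree at the origin.

The ReLU obstruction does not come from restricting the target predictor to
$\F_b$. If $X$ is uniform on $\{0,z\}$ in the proof of Theorem~\ref{thm:relu},
the source error remains $0$. Every function of $h'(X)$ is constant, so its target
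excess error is at least the variance $\epsilon^2/128$ of $f_u(X)$. A deeper
target network therefore cannot repair the representation.

Theorems~\ref{thm:relu} and~\ref{thm:upper} leave a gap of $C^d$, for an absolute
constant $C$, which we have not tried to close. Like the original result, ours
also lets the feature distribution depend on the source tasks. It does not
determine how many tasks are needed when that distribution is fixed in advance.

\appendix

\section{Proof of Theorem \ref{thm:relu}}\label{app:relu}

\begin{lem}\label{lem:direction}
Let $0<s<1$ and $w_1,\dots,w_T\in\B$ with $T<2(1-s^2)^{-(d-1)/2}$. Then some unit
vector $u$ satisfies $\ip{u}{w_t}\le s$ for all $t$.
\end{lem}

\begin{proof}
Let $g=(g_1,g')$ be standard Gaussian in $\R\times\R^{d-1}$, and put $u=g/\|g\|$
and $\lambda=s^2/(1-s^2)$. By rotation invariance, each event $\ip{u}{w_t}>s$ has
probability at most $\kappa=\Prob(u_1>s)$. Since
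$\Prob(g_1>y)\le\frac12e^{-y^2/2}$ for $y\ge0$,
\[
\kappa=\Prob\big(g_1>\sqrt\lambda\,\|g'\|\big)
\le\tfrac12\,\E\,e^{-\lambda\|g'\|^2/2}
=\tfrac12(1+\lambda)^{-(d-1)/2}
=\tfrac12(1-s^2)^{(d-1)/2}.
\]
Thus $T\kappa<1$, and with positive probability none of the $T$ events occurs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:relu}]
Apply the lemma to the source weights $w_1,\dots,w_T$ with
$s=\sqrt{1-\epsilon/2}$. Put $\gamma=\epsilon/\sqrt{32}$ and $z=(b+\gamma)u$.
Then $z\in\B$ because $\gamma<\epsilon/4$. From $b\ge s^2$ and $s\ge2/3$ we get
\[
\frac bs-b\ge s(1-s)=\frac\epsilon2\cdot\frac{s}{1+s}\ge\frac\epsilon5>\gamma ,
\]
so $\ip{z}{w_t}\le(b+\gamma)s\le b$. Hence every source task vanishes at $z$,
while the target $f_u$ has $f_u(z)=\gamma$. All functions in $\F_b$ vanish at $0$.
On the instance at $z$, \eqref{eq:point} therefore gives $\Eso(h')=0$ and
$\Eta(h')=\gamma^2=\epsilon^2/32$.
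\end{proof}

\section{Proof of Theorem \ref{thm:general}}\label{app:general}

\begin{proof}
If $M\le1$, take any instance and use the source task with the largest error as
the target. Then $\Eta(h')\ge\Eso(h')$, which suffices.

Let $M>1$. For $s=\sqrt3/2<7/8$ the hypothesis of Lemma~\ref{lem:direction} is
exactly $T<2^d$, so some unit vector $u$ has $\ip{u}{w_t}\le7/8$ for all source
weights $w_t$. Use the instance at $u$, and the target with weight $u$. The
argument of $\sigma$ is
\[
x_2+(x_1-x_2)\big(8\ip{x}{w}-7\big).
\]
It is at most $x_2$ when $\ip{x}{w}\le7/8$, and it equals $x_1$ when
$\ip{x}{w}=1$. Hence $|f_t(u)|\le S$ for all $t$, the common value at the origin
has absolute value at most $S$, and $f_{ta}(u)=\sigma(x_1)$. By \eqref{eq:point},
\[
\Eso(h')\le4S^2,\qquad
\Eta(h')\ge\big(|\sigma(x_1)|-S\big)^2\ge(M-1)^2S^2 .
\]
Finally, $|\sigma(x_1)|-S\ge(1-1/M)|\sigma(x_1)|$, which is positive when
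$\sigma(x_1)\ne0$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\begin{proof}
Let $\delta=\sqrt\epsilon/12$, and let $V$ be a maximal set of unit vectors with
pairwise distances greater than $\delta$. Every unit vector is within $\delta$ of
$V$. The balls of radius $\delta/2$ around the points of $V$ are disjoint and lie
in the shell with radii $1\pm\delta/2$. Comparing volumes and using
$d\le2^{d-1}$,
\[
|V|\le(2/\delta+1)^d-(2/\delta-1)^d\le2d\,(25/\sqrt\epsilon)^{d-1}
\le2\,(50/\sqrt\epsilon)^{d-1}.
\]
Split $[b,1]$ into four equal intervals and let $R$ be the set of their midpoints.
Every point of $[b,1]$ is within $\epsilon/16$ of $R$. The source tasks are the
$4|V|$ functions $f_{\rho'v'}$ with $\rho'\in R$ and $v'\in V$.

Consider a target $f_w$. If $\|w\|\le b$, it vanishes on $\B$ and $\Eta(h')=0$.
Otherwise write $w=\rho v$ with $\|v\|=1$, and choose $\rho'\in R$ and $v'\in V$
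with $|\rho-\rho'|\le\epsilon/16$ and $\|v-v'\|\le\delta$. Then
$|f_{\rho v}-f_{\rho'v}|\le\epsilon/16$ on $\B$.

Next we compare $f_{\rho'v}$ and $f_{\rho'v'}$ at a point $x\in\B$ where at least
one of them is nonzero. By symmetry we may assume $\ip{x}{v}>b$, so that
$\|x-v\|^2\le2-2b\le\epsilon$. Since $\ip{v}{v-v'}=\|v-v'\|^2/2$,
\[
|f_{\rho'v}(x)-f_{\rho'v'}(x)|\le|\ip{x-v}{v-v'}|+\ip{v}{v-v'}
\le\sqrt\epsilon\,\delta+\frac{\delta^2}{2}=\frac{25\epsilon}{288}.
\]
Altogether $|f_w-f_{\rho'v'}|\le43\epsilon/288<\epsilon/6$ on $\B$. The triangle
inequality in $L^2(P_X)$ gives
\[
\sqrt{e(f_w,h')}\le\sqrt{e(f_{\rho'v'},h')}+\epsilon/6 .
\]
If $\Eso(h')=0$, the first term on the right vanishes, and
$\Eta(h')\le\epsilon^2/36$.
\end{proof}

\end{document}
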